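\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}

\title{A Short Complexity Proof for a Multiobjective\\ Cubic Regularization Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the iteration-complexity theorem of Gon\c{c}alves, Gon\c{c}alves and Melo for their nonmonotone multiobjective cubic regularization method with inexact derivatives. The algorithm, the hypotheses and the constants in the $\mathcal{O}(\varepsilon^{-3/2})$ bound are unchanged. The proof merges the trial step and the previous step into a single length, in terms of which one inequality controls all errors of the model. Integrating this inequality along the step bounds the regularization parameter, and evaluating it at the end of the step bounds the criticality measure. A potential function then gives the theorem. We also include a short argument for local superlinear and quadratic convergence when the Hessians at the iterates are eventually uniformly positive definite.
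\end{abstract}

\section{Introduction}\label{sec:intro}

Let $F\colon\R^n\to\R^m$ be of class $C^2$, and consider the multiobjective problem
\begin{equation}\label{problem}
\min_{x\in\R^n}F(x).
\end{equation}
Two hypotheses are made on each component $F_j$, $j\in\J:=\{1,\ldots,m\}$:
\begin{itemize}
\item[\textbf{(A1)}] $\|\nabla^2F_j(y)-\nabla^2F_j(x)\|\le L_j\|y-x\|$ for all $x,y\in\R^n$, and we put $L:=\max_{j}L_j$;
\item[\textbf{(A2)}] $F_j$ is bounded from below by some $F_j^*\in\R$.
\end{itemize}
A point $x^*$ is locally Pareto optimal if no $x$ near $x^*$ satisfies $F(x)\le F(x^*)$ componentwise with $F(x)\ne F(x^*)$. It is Pareto critical if some convex combination of the gradients $\nabla F_j(x^*)$ vanishes.

Gon\c{c}alves, Gon\c{c}alves and Melo \cite{GGM} introduced a multiobjective cubic regularization method (M-CRM) for \eqref{problem}. Their main result \cite[Theorem~3.3]{GGM} bounds the sum of the cubed step lengths and the sum of the criticality residuals raised to the power $3/2$. It implies that an $\varepsilon$-approximate Pareto critical point is found in $\mathcal{O}(\varepsilon^{-3/2})$ iterations. We reprove it, with the same constants, as Theorem~\ref{thm:main}.

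The difficulty is that two lengths are involved. The Taylor remainder depends on the trial step $s$. The derivative errors depend on the previous step $x_t-x_{t-1}$, through a factor $\alpha^{-i}$ that changes during the line search. In \cite{GGM}, the two lengths are carried through four auxiliary results (Lemmas~2.2, 2.4, 3.2 and Corollary~2.3), with separate perturbation analyses for function values and for gradients. We work instead with
\begin{equation}\label{radius}
R:=\left(\|s\|^3+\alpha^{-i}\|x_t-x_{t-1}\|^3\right)^{1/3}.
\end{equation}
The derivative errors are then of the same order in $R$ as the Taylor remainder, uniformly in $i$. Moreover, for regularization parameter $\sigma$, the nonmonotone test tolerates a model error of $\sigma R^3/12$. The analysis thus takes the form it has for exact derivatives, and no mixed products of the two lengths have to be split.

The general plan of bounding the regularization parameter, bounding the gradient by the step and summing the decreases is classical in the scalar case \cite{NP,CGT,BGMST}. Errors controlled by the previous step were analyzed by Wang, Zhou, Liang and Lan \cite{WZLL} for a fixed regularization parameter. The nonmonotone line search comes from Grapiglia, Gon\c{c}alves and Silva \cite{GGS}, whose method is the scalar predecessor of the M-CRM. Sums of powers of past step lengths also serve as error bounds in \cite{CJW}, although we have not seen the weighted quantity \eqref{radius} used elsewhere. Our potential function is an adaptation of that of Chen, Hu, Li, Wang and Zhou \cite[Proposition~2]{CHLWZ} to a variable regularization parameter; such potentials are also standard for inertial methods \cite{OCBP}. Other regularization methods for multiobjective and vector problems are studied in \cite{CDM,Ghosh}.

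Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:method} recalls the M-CRM and proves the one lemma we need. The complexity theorem is proved in Section~\ref{sec:complexity}. Section~\ref{sec:local}, which that proof does not use, treats local rates, and Section~\ref{sec:final} concludes.

\section{Preliminary material}\label{sec:prelim}

We use the Euclidean norm and the induced matrix norm, and write $\Lambda:=\{\lambda\in\R^m_+:\sum_j\lambda_j=1\}$.

\begin{definition}
Let $\varepsilon>0$. A point $x$ is \emph{$\varepsilon$-approximate Pareto critical} if $\|\sum_j\lambda_j\nabla F_j(x)\|\le\varepsilon$ for some $\lambda\in\Lambda$.
\end{definition}

Let the vectors $G_j$ and the symmetric matrices $H_j$ approximate $\nabla F_j(x)$ and $\nabla^2F_j(x)$, and set
\[
Q_j(s):=\langle G_j,s\rangle+\frac12\langle H_js,s\rangle .
\]
Symmetry is no restriction, since symmetrizing $H_j$ leaves $Q_j$ unchanged and does not increase the error. Given $\sigma>0$ and $\theta\ge0$, the method approximately minimizes $\max_jQ_j(s)+\sigma\|s\|^3/6$, in the sense that it finds $(s,\lambda)\in\R^n\times\Lambda$ with
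\begin{equation}\label{kkt}
\max_{j\in\J}Q_j(s)+\frac{\sigma}{6}\|s\|^3\le0,\qquad
\Big\|\sum_{j\in\J}\lambda_j\nabla Q_j(s)+\frac{\sigma}{2}\|s\|s\Big\|\le\theta\|s\|^2 .
\end{equation}
Such a pair exists. The model is continuous and coercive and vanishes at $0$, so it has a minimizer with nonpositive value. At that point, the convex hull of the gradients of the active pieces contains $0$, since otherwise some direction would decrease all of them.

Hypothesis \textbf{(A1)} is used only through the standard inequality
\begin{equation}\label{taylor}
\|\nabla F_j(x+s)-\nabla F_j(x)-\nabla^2F_j(x)s\|
=\Big\|\int_0^1\big[\nabla^2F_j(x+\tau s)-\nabla^2F_j(x)\big]s\,d\tau\Big\|\le\frac L2\|s\|^2 .
\end{equation}

\section{Multiobjective Cubic Regularization Method}\label{sec:method}

The following is Algorithm~1 of \cite{GGM}, written in terms of the step $s$. Throughout, $r_t:=\|x_t-x_{t-1}\|$.

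\medskip
\noindent\textbf{Algorithm 1.} M-CRM \cite{GGM}

\smallskip
\noindent\textbf{Step 0.} The inputs are $x_0,x_1\in\R^n$, $\sigma_1>0$, $\alpha>1$ and $\theta,\bar\kappa_G,\bar\kappa_H\ge0$. Put $t:=1$.

\noindent\textbf{Step 1.} Let $i$ be the least nonnegative integer with $\alpha^{i-1}\sigma_t\ge\sigma_1$.

\noindent\textbf{Step 1.1.} Take any $G_j$ and $H_j$, $j\in\J$, with
\begin{equation}\label{errors}
\|\nabla F_j(x_t)-G_j\|\le\alpha^{1-i}\bar\kappa_G\,r_t^2,\qquad
\|\nabla^2F_j(x_t)-H_j\|\le\alpha^{1-i}\bar\kappa_H\,r_t .
\end{equation}

\noindent\textbf{Step 1.2.} Put $\sigma:=\alpha^i\sigma_t$ and take any $(s,\lambda)\in\R^n\times\Lambda$ satisfying \eqref{kkt}.

\noindent\textbf{Step 1.3.} Go to Step 2 if
\begin{equation}\label{test}
F_j(x_t)-F_j(x_t+s)\ge\frac{\sigma}{12}\|s\|^3-\frac{\sigma_t}{12}r_t^3,\qquad\forall j\in\J .
\end{equation}
If not, increase $i$ by one and return to Step 1.1.

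\noindent\textbf{Step 2.} Put $x_{t+1}:=x_t+s$, $\lambda_{t+1}:=\lambda$, $i_t:=i$ and $\sigma_{t+1}:=\sigma/\alpha$. Increase $t$ by one and return to Step 1.

\medskip
We call one pass through Steps 1.1--1.3 a \emph{trial}, and say that it is \emph{accepted} if \eqref{test} holds. Define
\begin{equation}\label{sigmamax}
\begin{aligned}
p(\tau)&:=\frac L2\tau^2+\alpha\bar\kappa_H\tau+\alpha\bar\kappa_G,\\
\sigma_{\max}&:=\sigma_1+12\int_0^1p(\tau)\,d\tau=\sigma_1+2[L+3\alpha(2\bar\kappa_G+\bar\kappa_H)].
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:trial}
Under \textbf{(A1)}, each iteration ends after finitely many trials, and $\sigma_1\le\sigma_t\le\sigma_{\max}$ for all $t\ge1$. Moreover, with $R$ as in \eqref{radius}, every trial satisfies
\begin{equation}\label{residual}
\Big\|\sum_{j\in\J}\lambda_j\nabla F_j(x_t+s)\Big\|\le\Big(p(1)+\theta+\frac\sigma2\Big)R^2 .
\end{equation}
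\end{lemma}

\begin{proof}
We have $\|s\|\le R$ and $\alpha^{-i/3}r_t\le R$. Since $\alpha^{-i}\le1$, the two errors in \eqref{errors} are at most $\alpha\bar\kappa_GR^2$ and $\alpha\bar\kappa_HR$. As $\nabla Q_j(\tau s)=G_j+\tau H_js$, the triangle inequality and \eqref{taylor} give
\begin{equation}\label{key}
\|\nabla F_j(x_t+\tau s)-\nabla Q_j(\tau s)\|\le p(\tau)R^2,\qquad\forall\tau\in[0,1],\ j\in\J .
\end{equation}
Taking $\tau=1$, averaging with the weights $\lambda_j$ and using the second condition in \eqref{kkt} yields \eqref{residual}. Integrating \eqref{key} along the step and using the first condition in \eqref{kkt} yields
\[
F_j(x_t)-F_j(x_t+s)\ \ge\ -Q_j(s)-R^3\int_0^1p(\tau)\,d\tau\ \ge\ \frac\sigma6\|s\|^3-\frac{\sigma_{\max}}{12}R^3 .
\]
The right-hand side of \eqref{test} equals $\frac\sigma6\|s\|^3-\frac{\sigma}{12}R^3$. Hence every trial with $\sigma\ge\sigma_{\max}$ is accepted, and the inner loop is finite.

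Step 1 enforces $\sigma_t\ge\sigma_1$ for all $t$, so each inner loop starts with $i\le1$. If $i_t\le1$, then $\sigma_{t+1}\le\sigma_t$. If $i_t\ge2$, then $\sigma_{t+1}$ is the parameter of the last rejected trial, so $\sigma_{t+1}<\sigma_{\max}$. The upper bound follows by induction.
\end{proof}

\subsection{Iteration-complexity for Algorithm 1}\label{sec:complexity}

Write $g_t:=\sum_{j}(\lambda_t)_j\nabla F_j(x_t)$ for $t\ge2$. The constants of \cite{GGM} are
\begin{align*}
\Delta_0&:=\left(\frac{L+2\theta+(\sigma_{\max}+2\bar\kappa_G+2\bar\kappa_H)\alpha}{2}\right)^{3/2}
=\Big(p(1)+\theta+\frac{\alpha\sigma_{\max}}2\Big)^{3/2},\\
\Delta_1&:=\frac{24\min_{j\in\J}[F_j(x_1)-F_j^*]}{(\alpha-1)\sigma_1}+\frac{\alpha+1}{\alpha-1}\|x_1-x_0\|^3 .
\end{align*}

\begin{theorem}[{\cite[Theorem~3.3]{GGM}}]\label{thm:main}
Under \textbf{(A1)} and \textbf{(A2)}, for all $T\ge2$,
\begin{equation}\label{main}
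\sum_{t=1}^{T-1}\|x_t-x_{t-1}\|^3\le\Delta_1,\qquad\sum_{t=2}^T\|g_t\|^{3/2}\le\Delta_0\Delta_1 .
\end{equation}
Consequently, for every $\varepsilon>0$, Algorithm~1 produces an $\varepsilon$-approximate Pareto critical point within $1+\lfloor\Delta_0\Delta_1\varepsilon^{-3/2}\rfloor$ iterations.
\end{theorem}

\begin{proof}
Fix an index $j$ attaining the minimum in $\Delta_1$, and put
\[
V_t:=\frac{24[F_j(x_t)-F_j^*]+(\alpha+1)\sigma_tr_t^3}{(\alpha-1)\sigma_1},
\]
so that $V_t\ge0$ and $V_1=\Delta_1$. The accepted trial of iteration $t$ has $\|s\|=r_{t+1}$ and $\sigma=\alpha\sigma_{t+1}\le\alpha\sigma_{\max}$. For this trial, \eqref{test} reads $24[F_j(x_t)-F_j(x_{t+1})]\ge2\alpha\sigma_{t+1}r_{t+1}^3-2\sigma_tr_t^3$. This gives the first inequality in
\begin{equation}\label{chain}
V_t-V_{t+1}\ \ge\ \frac{\sigma_tr_t^3+\sigma_{t+1}r_{t+1}^3}{\sigma_1}\ \ge\ r_t^3+r_{t+1}^3\ \ge\ R^3\ \ge\ \frac{\|g_{t+1}\|^{3/2}}{\Delta_0},
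\end{equation}
and the other three follow from $\sigma_t,\sigma_{t+1}\ge\sigma_1$, from \eqref{radius} and from \eqref{residual}. Summing over $t=1,\ldots,T-1$ proves both bounds in \eqref{main}. If $T-1>\Delta_0\Delta_1\varepsilon^{-3/2}$, the second bound forces $\|g_t\|\le\varepsilon$ for some $t\in\{2,\ldots,T\}$.
\end{proof}

The trial count and the global convergence statement of \cite{GGM} follow as they do there.

\begin{corollary}\label{cor:conv}
Under \textbf{(A1)} and \textbf{(A2)}, the first $T$ iterations use at most $2T+\log_\alpha(\sigma_{\max}/\sigma_1)$ trials. Moreover, $r_t\to0$, $g_t\to0$, and every limit point of $\{x_t\}$ is Pareto critical.
\end{corollary}

\begin{proof}
Iteration $t$ uses at most $i_t+1=2+\log_\alpha(\sigma_{t+1}/\sigma_t)$ trials, and the logarithms telescope. The two limits follow from \eqref{main}. The last claim follows from $g_t\to0$, the compactness of $\Lambda$ and the continuity of the gradients.
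\end{proof}

\subsection{Local convergence rates}\label{sec:local}

The local rates can be obtained together by comparing consecutive steps. We use the following hypothesis, whose relation to that of \cite{GGM} is explained in Remark~\ref{rem:local}.
\begin{itemize}
\item[\textbf{(A3$'$)}] There is $\mu>0$ such that $\nabla^2F_j(x_t)\succeq\mu I$ for all $j\in\J$ and all large $t$.
\end{itemize}
Let $\eta_t:=\max_j\|\nabla^2F_j(x_t)-H_j\|$, taken at the accepted trial of iteration $t$, and put
\[
A:=\frac{L+\alpha\sigma_{\max}+2\theta}{2},\qquad\omega_t:=Ar_{t+1}+\eta_t .
\]
The proof below uses the familiar fact that steps and errors are comparable along a superlinearly convergent sequence; compare \cite{DM}.

\begin{theorem}\label{thm:local}
Suppose that \textbf{(A1)}, \textbf{(A2)} and \textbf{(A3$'$)} hold and that the gradients are exact. Then $\omega_t\to0$, the sequence $\{x_t\}$ converges to a locally Pareto optimal point $x^*$, and
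\begin{equation}\label{rate}
\|x_{t+1}-x^*\|\le\frac{12\,\omega_t}{\mu}\|x_t-x^*\|\qquad\text{for all large }t.
\end{equation}
If the Hessians are exact as well, then $\|x_{t+1}-x^*\|\le(24A/\mu)\|x_t-x^*\|^2$ for all large $t$.
\end{theorem}

\begin{proof}
Since $\eta_t\le\alpha\bar\kappa_Hr_t$, Corollary~\ref{cor:conv} gives $\eta_t\to0$ and $\omega_t\to0$. Let $t$ be large. In the accepted trial we have $H_j\succeq(\mu/2)I$, so $Q_j(s)\le0$ implies $(\mu/4)\|s\|^2\le-\langle\nabla F_j(x_t),s\rangle$. Averaging with the weights $(\lambda_t)_j$ gives the first inequality in
\begin{equation}\label{pair}
r_{t+1}\le\frac4\mu\|g_t\|,\qquad\|g_{t+1}\|\le\omega_tr_{t+1}.
\end{equation}
The second follows from \eqref{kkt}, because \eqref{taylor} gives $\|\nabla F_j(x_{t+1})-\nabla Q_j(s)\|\le Lr_{t+1}^2/2+\eta_tr_{t+1}$.

By \eqref{pair}, $r_{t+2}\le(4\omega_t/\mu)r_{t+1}\le r_{t+1}/3$ for all large $t$. Thus $\{x_t\}$ has a limit $x^*$, and
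\[
\|x_{t+1}-x^*\|\le\sum_{k\ge t+2}r_k\le\frac32r_{t+2}\le\frac{6\,\omega_t}{\mu}r_{t+1}\le\frac12r_{t+1}.
\]
The triangle inequality now gives $r_{t+1}\le2\|x_t-x^*\|$, and \eqref{rate} follows. If $\eta_t=0$, then $\omega_t\le2A\|x_t-x^*\|$, which gives the quadratic rate.

By Corollary~\ref{cor:conv}, $x^*$ is a stationary point of $\sum_j\lambda_j^*F_j$ for some $\lambda^*\in\Lambda$. By \textbf{(A3$'$)} and continuity, the Hessian of this function at $x^*$ is positive definite, so $x^*$ is a strict local minimizer. Therefore no $x\ne x^*$ near $x^*$ satisfies $F(x)\le F(x^*)$.
\end{proof}

\begin{remark}\label{rem:local}
(i) Assumption (A4) of \cite{GGM} also imposes $\eta_t\le\alpha^{1-i_t}\bar\kappa_H\zeta\|g_t\|$ for some $\zeta>0$. Theorem~\ref{thm:local} shows that superlinear convergence does not need this condition. When it holds, $\omega_t\le(4A/\mu+\alpha\bar\kappa_H\zeta)\|g_t\|$ for large $t$. Then \eqref{pair} and \eqref{rate} give the estimates
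\[
\|g_{t+1}\|\le\Big(\frac{16A}{\mu^2}+\frac{4\alpha\bar\kappa_H\zeta}{\mu}\Big)\|g_t\|^2,\qquad
\|x_{t+1}-x^*\|=\mathcal{O}\big(\|g_t\|\,\|x_t-x^*\|\big)
\]
of \cite[Section~3.2]{GGM}.

(ii) Hypothesis \textbf{(A3$'$)} is inequality (3.12) of \cite{GGM}. It is deduced there from the assumption that $\nabla^2F_j(x)\succeq\mu I$ whenever $F_j(x)\le F_j(x_{t_0})+\sigma_1r_1^3/12$, for some index $t_0$. By \eqref{test}, the sequence $F_j(x_t)+\sigma_tr_t^3/12$ is nonincreasing. The deduction is therefore valid for $t_0=1$, and for every $t_0$ if the margin $\sigma_1r_1^3/12$ is replaced by $\sigma_{t_0}r_{t_0}^3/12$. We do not claim it for $t_0>1$ with the original margin. This point does not affect Theorem~\ref{thm:main}.
\end{remark}

\section{Conclusion}\label{sec:final}

Once the two step lengths are merged as in \eqref{radius}, the complexity theorem for the M-CRM follows from the error estimate \eqref{key} and the chain of inequalities \eqref{chain}. The proof also explains the three constants of \cite{GGM}: $\sigma_{\max}$ comes from the integral of the polynomial $p$, $\Delta_0$ comes from its value at $1$, and $\Delta_1$ is the initial value of the potential.

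\end{document}
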